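\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\A}{\mathcal A}
\newcommand{\ALS}{\mathcal A^{\rm LS}}
\newcommand{\AEQ}{\mathcal A^{\rm EQ}}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\Dj}{\mathcal D_j}
\newcommand{\PP}{\mathcal P}
\newcommand{\RG}{\mathcal R_\Gamma}
\newcommand{\St}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\n}{\mathbf n}
\newcommand{\bt}{\boldsymbol\tau}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Discontinuous Galerkin methods on star-shaped polytopic grids with a degree-robust massively parallel Schwarz preconditioner}
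\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the interior penalty method of degree $p$, the two-level additive Schwarz preconditioner with one subdomain per element and a low-order coarse space gives a condition number of order $p^2$. We remove this factor by changing the numerical flux and the stabilization, while keeping the preconditioner, the discrete space, symmetry and the face-neighbour stencil. The fine grid is quasi-uniform and consists of uniformly star-shaped polytopes in two or three dimensions. The coarse space contains the piecewise constants on agglomerates that satisfy an isoperimetric inequality. For Poisson's equation, a least-squares stabilized method has condition number $\mathcal O(H^2/h^2)$, independently of $p$, and is quasi-optimal in a norm stronger than the energy norm. For piecewise constant diffusion, under a covering condition on the rims of the element interfaces, an equilibrated Bassi--Rebay method has condition number $\mathcal O(\ell_p^2+\ell_pH^2/h^2)$, $\ell_p=1+\log p$, independently of jumps aligned with the coarse grid. Its energy error is $hp$-optimal up to one factor $\ell_p$ and data oscillation, provided that the contrast is bounded or the interfaces are non-degenerate. Finally, on square grids and for small coarse spaces, we prove a lower bound for all symmetric consistent face-neighbour schemes. It shows that a bounded condition number requires element blocks that differ from the $H^1$ inner product by a power of $p$, and that $\ell_p^2$ is optimal up to $\log\log p$ factors when they differ by a power of $\ell_p$.
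\end{abstract}

\noindent\textbf{Keywords:} Domain decomposition, polytopic grids, discontinuous Galerkin methods, $p$-robustness.

\section{Introduction}

Discontinuous Galerkin (DG) methods are well suited to polygonal and polyhedral grids, since each element carries its own polynomial space and interacts only with its face neighbours \cite{CDGH}. The same structure suggests a very simple solver: invert the diagonal block of every element, in parallel, and add a coarse correction. This \emph{massively parallel} additive Schwarz preconditioner needs no overlap, no conforming subspace and no interface problem.

Its weakness is the dependence on the polynomial degree. Let $h,p$ and $H,q$ denote the mesh size and degree of the fine and coarse spaces. Non-overlapping Schwarz methods for DG discretizations go back to Feng and Karakashian \cite{FK}, and the massively parallel variant to Dryja and Krzy\.zanowski \cite{DK}. For the symmetric interior penalty (SIPDG) method with large subdomains, the sharp bound is $\mathcal O(p^2H/(qh))$ \cite{AH,AHS}; the same upper bound was recently obtained for a hybrid variant \cite{DH}. For polytopic grids, one subdomain per element, convex agglomerates and aligned coefficient jumps, Antonietti, Houston, Pennesi and S\"uli \cite{AHPS} proved that the preconditioned operator satisfies
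\begin{equation}\label{eq:old}
K(P_{ad})\lesssim \frac{p^2}{q}\frac Hh+\frac{p^2}{q^2}\frac{H^2}{h^2}.
\end{equation}
This grows with $p$ even when $q=p$. Bounds that are uniform in $p$ are known for other preconditioners, which use conforming subspaces or vertex patches on simplicial and tensor-product grids \cite{BCCD,ASVZ,LZ1,LZ2}. One may also enlarge the coarse space by local eigenfunctions \cite{FLS}.

In this article we keep the preconditioner of \cite{AHPS} and ask whether the discretization can be chosen so as to make it robust. We consider quasi-uniform grids of uniformly star-shaped polytopes, with any number of faces. The coarse space need only contain the piecewise constants on agglomerates, which may be non-convex but must satisfy an isoperimetric inequality. With $\ell_p:=1+\log p$, the results are as follows.
\begin{enumerate}
\item For Poisson's equation, a least-squares stabilized (LS) interior penalty method is coercive with parameters that do not depend on $p$, and
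\[
K(P_{ad})\lesssim H^2/h^2\qquad\text{for all }p
\]
(Theorem~\ref{thm:LS}). It is quasi-optimal in a norm that contains the broken Laplacian. The resulting energy error bound is optimal in $h$ and loses one power of $p$.
\item For a piecewise constant coefficient, and under a covering condition on the rims of the interfaces, an equilibrated (EQ) Bassi--Rebay method satisfies
\[
K(P_{ad})\lesssim \ell_p^2+\ell_p\,\Theta\,H^2/h^2,
\]
where $\Theta$ is the largest contrast inside an agglomerate (Theorem~\ref{thm:EQ}). If the global contrast is bounded or the interfaces are non-degenerate, its energy error is $hp$-optimal up to a factor $\ell_p$ and data oscillation (Theorem~\ref{thm:errEQ}).
\item On a square grid, take any symmetric positive definite face-neighbour scheme that passes the patch test and whose element blocks are equivalent to the $H^1$ inner product within a factor $\Lambda$. For every coarse space with fewer than about one unknown per nine elements,
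\[
K(P_{ad})\gtrsim \bigl(\ell_p/\log(2\Lambda\ell_p)\bigr)^2
\]
(Theorem~\ref{thm:lower}). Within this class, therefore, the first result needs a norm that differs from the energy norm by a power of $p$, and the exponent $2$ in the second cannot be lowered.
\end{enumerate}
Both methods have the unknowns and the sparsity pattern of SIPDG. We do not improve \eqref{eq:old} for SIPDG itself; with coarse spaces of this size its factor $p^2$ cannot be removed (Remark~\ref{rem:sharp}). Our assumptions are stronger than those of \cite{AHPS} on the fine grid and weaker on the agglomerates.

The closest earlier work known to us is the nonconforming least-squares spectral element method of Dutt, Kumar and Upadhyay \cite{DKU} and its predecessors. There, on planar quadrilateral grids, jumps are measured in fractional Sobolev norms, and an element-wise preconditioner is optimal up to a squared logarithm of the degree once corner values are treated separately. Stabilization in dual norms has been used in polygonal DG methods to improve the dependence of the error on $p$ \cite{BP,BPP}. Residual and gradient-jump terms are classical stabilizations \cite{BCMS}, and liftings on single interfaces come from the Bassi--Rebay method, see \cite{ABCM}. What we add is a way of controlling the flux without the trace inverse inequality, which is the source of the factor $p^2$. For the LS method we use singular integrals on the mesh skeleton. For the EQ method we lift into divergence-free fields only.

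Sections~\ref{sec:dg} and~\ref{sec:as} define the methods and the preconditioner. Section~\ref{sec:back} collects the results we quote, and Section~\ref{sec:prel} proves the main inequalities. The condition number bounds, the error bounds and the lower bound occupy Sections~\ref{sec:cond}, \ref{sec:err} and~\ref{sec:lower}. One approximation lemma is proved in the Appendix.

\section{DG methods on polytopic grids}\label{sec:dg}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz polytope and let $f\in L^2(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_D$ for the norm of $L^2(D)$. We seek $u\in H^1_0(\Omega)$ such that
\[
(\rho\nabla u,\nabla v)=(f,v)\qquad\forall\,v\in H_0^1(\Omega).
\]
Let $\Th$ be a partition of $\Omega$ into open polytopes $\kappa$ of maximal diameter $h$. The coefficient $\rho$ equals a constant $\rho_\kappa>0$ on each $\kappa$.

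\begin{assumption}\label{ass:star}
There is a $\gamma>0$ such that each $\kappa\in\Th$ is star-shaped with respect to a ball $B(x_\kappa,\gamma h)$.
\end{assumption}

An \emph{interface} $\Gamma$ is the union of all closed faces shared by two given elements, or of all boundary faces of one element. Sums over $\Gamma$ run over all interfaces. We denote by $N_{\mathbb S}$ the largest number of interfaces of an element; it is bounded in terms of $\gamma$ and $d$. The next assumption is needed only for the EQ method.

\begin{assumption}\label{ass:rim}
For every interface $\Gamma\subset\partial\kappa$, let the rim $\partial\Gamma$ be its boundary relative to $\partial\kappa$. For $0<t\le R$, the part of $\partial\Gamma$ in any ball of radius $R$ can be covered by $C(R/t)^{d-2}$ balls of radius $t$.
\end{assumption}

For $d=2$ this says that an interface has boundedly many components. For $d=3$ it holds, for example, whenever the elements are convex. Neither assumption restricts the number or the size of the faces. The notation $x\lesssim y$ means $x\le Cy$, where $C$ may depend on $d$, $\Omega$, the constants in the assumptions, Sobolev indices and the parameter $C_\sigma$ below, but not on $h$, $H$, $p$ or $\rho$.

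For $p\ge1$, let $\PP_p$ be the polynomials of total degree at most $p$, with $\PP_{-1}:=\{0\}$, and let
\[
V_h:=\{v\in L^2(\Omega): v|_\kappa\in\PP_p\ \ \forall\,\kappa\in\Th\}.
\]
We denote by $\Pi_l$ the element-wise $L^2$-projection onto $\PP_l$ and put $\bar v:=\Pi_0v$. We write $v_\kappa$ for $v|_\kappa$ extended by zero, and $\nabla_h,\Delta_h$ for the broken operators. On an interface between $\kappa$ and $\kappa'$ we set
\[
\jump v:=v_\kappa\n_\kappa+v_{\kappa'}\n_{\kappa'},\quad
\avg\bt:=\frac{\bt_\kappa+\bt_{\kappa'}}2,\quad
\mathcal Jv:=\nabla v_\kappa-\nabla v_{\kappa'},\quad
\rho_\Gamma:=\frac{2\rho_\kappa\rho_{\kappa'}}{\rho_\kappa+\rho_{\kappa'}}.
\]
On a boundary interface, $\jump v:=v\n$, $\avg\bt:=\bt$, $\rho_\Gamma:=\rho_\kappa$, and $\mathcal Jv$ is the tangential gradient. In all cases $\rho_\Gamma\le2\rho_\kappa$. On the broken space $H^1(\Th)$ we use the energy norm
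\[
\|v\|_{h,\rho}^2:=\|\sqrt\rho\,\nabla_hv\|^2+\sum_\Gamma\rho_\Gamma h^{-1}\|\jump v\|_\Gamma^2 ,
\]
which contains no factor depending on $p$.

\medskip
\textbf{The LS method.} Here $\rho=1$. Define
\begin{align*}
\St(w,v)&:=h^2(\Delta_hw,\Delta_hv)+\sum_\Gamma\int_\Gamma\bigl(h^{-1}\jump w\cdot\jump v+h\,\mathcal Jw\cdot\mathcal Jv\bigr),\\
\ALS(w,v)&:=(\nabla_hw,\nabla_hv)-\sum_\Gamma\int_\Gamma\bigl(\avg{\nabla_hw}\cdot\jump v+\avg{\nabla_hv}\cdot\jump w\bigr)+C_\sigma\St(w,v),
\end{align*}
where $C_\sigma$ is a constant independent of $h$ and $p$. The method is: find $u_h\in V_h$ such that
\begin{equation}\label{eq:LS}
\ALS(u_h,v)=(f,v-C_\sigma h^2\Delta_hv)\qquad\forall\,v\in V_h.
\end{equation}

\textbf{The EQ method.} Let $\mathbf Z_h$ be the space of vector fields that, on each element, belong to $[\PP_{p-1}]^d$ and are divergence-free. For $v\in H^1(\Th)$ define $\RG v\in\mathbf Z_h$ by
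\[
(\RG v,\bt)=-\int_\Gamma\jump v\cdot\avg\bt\qquad\forall\,\bt\in\mathbf Z_h.
\]
This field is supported on the elements adjacent to $\Gamma$. Put
\begin{align*}
\AEQ(w,v):={}&(\rho\nabla_hw,\nabla_hv)+\sum_\Gamma\rho_\Gamma\bigl[(\nabla_hw,\RG v)+(\nabla_hv,\RG w)\bigr]\\
&+\sum_\Gamma\rho_\Gamma\Bigl[4N_{\mathbb S}(\RG w,\RG v)+h^{-1}\int_\Gamma\jump w\cdot\jump v\Bigr].
\end{align*}
The liftings see only the divergence-free part of the flux. The remaining part is determined by the data: let $\mathbf g|_\kappa$ be the field of least $L^2(\kappa)$-norm in $[\PP_{p-1}]^d$ with $-\rho_\kappa\dv\mathbf g=\Pi_{p-2}f$. The method is: find $u_h\in V_h$ such that
\begin{equation}\label{eq:EQ}
\AEQ(u_h,v)=F_h(v):=(f,v)+\sum_\Gamma\rho_\Gamma\int_\Gamma\avg{\mathbf g}\cdot\jump v\qquad\forall\,v\in V_h.
\end{equation}
It has no parameter to tune, and $\RG$ and $\mathbf g$ are computed by linear algebra on single elements.

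\section{Non-overlapping additive Schwarz preconditioner}\label{sec:as}

Let $\A$ be a symmetric positive definite form on $V_h$. We call $\A$ \emph{compact} if $\A(w_\kappa,v_{\kappa'})=0$ whenever $\kappa\ne\kappa'$ share no interface. Both forms above have this stencil. We write
\[
\|v\|_\A^2:=\A(v,v),\qquad \tn v_\A^2:=\sum_\kappa\A(v_\kappa,v_\kappa).
\]
For a compact form, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:colour}
\|v\|_\A^2\le(N_{\mathbb S}+1)\tn v_\A^2 .
\end{equation}

\textbf{Local solvers.} For each element, $V_\kappa:=\{v_\kappa:v\in V_h\}$.

\textbf{Coarse solver.} Let $\mathcal T_H=\{\Dj\}$ be a partition of $\Omega$ into agglomerates of fine elements, of diameter at most $H$.

\begin{assumption}\label{ass:coarse}
The coarse space $V_0\subset V_h$ contains the functions that are constant on each $\Dj$. For every union $U\subset\Dj$ of fine elements,
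\[
\min\{|U|,|\Dj\setminus U|\}\le CH\sum|\Gamma|,
\]
where the sum is over the interfaces separating $U$ from $\Dj\setminus U$.
\end{assumption}

This relative isoperimetric inequality holds for convex agglomerates and also for John domains with a uniform constant. We set $\Theta:=\max_j(\max_{\Dj}\rho/\min_{\Dj}\rho)$.

Let $P_0$ and $P_\kappa$ be the $\A$-orthogonal projections onto $V_0$ and $V_\kappa$. The additive Schwarz operator is $P_{ad}:=P_0+\sum_\kappa P_\kappa$, and $K(P_{ad})$ is the ratio of its extreme eigenvalues.

\section{Analytical background}\label{sec:back}

We use the following standard consequences of Assumption~\ref{ass:star}, stated for $h=1$. The boundary $\partial\kappa$ is a uniformly bi-Lipschitz image of the unit sphere and is covered by boundedly many uniformly Lipschitz graphs. The trace, Poincar\'e, Sobolev and Bramble--Hilbert inequalities hold on $\kappa$ with uniform constants, and there is a uniformly bounded extension operator $H^k(\kappa)\to H^k(\R^d)$. Consequently, see \cite{CDGH}, each $w\in H^k(\kappa)$ has an approximant $\pi\in\PP_p$ with
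\begin{equation}\label{eq:hp}
\|w-\pi\|_{H^l(\kappa)}\lesssim p^{\,l-k}\|w\|_{H^k(\kappa)},\qquad0\le l\le k.
\end{equation}
Every point of $\kappa$ lies in a shape-regular simplex of size comparable to one contained in $\kappa$. Hence
\begin{equation}\label{eq:nik}
\|\pi\|_{L^\infty(\kappa)}\lesssim p^d\|\pi\|_\kappa\qquad\forall\,\pi\in\PP_p.
\end{equation}

We also quote three theorems. Let $\Phi$ be the fundamental solution of $\Delta$ in $\R^d$.

\begin{theorem}[{Coifman--McIntosh--Meyer \cite{CMM}, David \cite[Part III]{David}}]\label{thm:CMM}
Let $\Sigma$ be a Lipschitz graph with constant at most $M$, and let $\varsigma$ be a Borel measure with $\varsigma(B(x,t))\le Mt^{d-1}$ for all $x$ and $t$. For $\psi\in L^2(\Sigma)$ put
\[
T_*\psi(x):=\sup_{t>0}\Bigl|\int_{\Sigma\setminus B(x,t)}\nabla\Phi(x-y)\psi(y)\,\mathrm ds(y)\Bigr|.
\]
Then $\|T_*\psi\|_{L^2(\varsigma)}\le C(M,d)\|\psi\|_{\Sigma}$.
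\end{theorem}

\begin{theorem}[Costabel--McIntosh \cite{CM}]\label{thm:CM}
Let $\kappa$ satisfy Assumption~\ref{ass:star} with $h=1$. For every $e\in\PP_{p-2}$ there is a $\mathbf c\in[\PP_{p-1}]^d$ with $\dv\mathbf c=e$ and $\|\mathbf c\|_\kappa\le C(\gamma,d)\|e\|_{H^{-1}(\kappa)}$.
\end{theorem}

Here $\mathbf c$ is given by the regularized Poincar\'e operator of $B(x_\kappa,\gamma)$. The constant is uniform in $\kappa$ because this operator is bounded from $H^{-1}$ to $L^2$ on $B(x_\kappa,2)$, and its values in $\kappa$ depend only on the data in $\kappa$.

\begin{theorem}[Dzyadyk, Belyi; see \cite{ABD}]\label{thm:Dz}
Let $S\subset\mathbb C$ be a Jordan domain with piecewise analytic boundary and no cusps. There are $C>0$ and $\beta\in(0,1]$ such that every function that is holomorphic in $S$ and $M$-Lipschitz on $\overline S$ is, for each $n\ge1$, within uniform distance $CMn^{-\beta}$ of a complex polynomial of degree at most $n$.
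\end{theorem}

\section{Preliminary results}\label{sec:prel}

Assumption~\ref{ass:star} is in force from now on. Our first inequality takes the place of the trace inverse inequality in the LS method. Put
\[
X(v):=h\sum_\kappa\|\nabla v_\kappa\|_{\partial\kappa}^2 .
\]

\begin{theorem}\label{thm:skel}
There is a constant $C_R=C_R(d,\gamma,\Omega)$ such that every $v$ with $v|_\kappa\in C^2(\overline\kappa)$ for all $\kappa\in\Th$ satisfies
\[
X(v)\le C_R\bigl(\|\nabla_hv\|^2+\St(v,v)\bigr).
\]
\end{theorem}

\begin{proof}
Put $Y:=h\|\nabla_hv\|^2_{\partial\Omega}$. We first prove that
\begin{equation}\label{eq:X}
X(v)\lesssim\|\nabla_hv\|^2+\St(v,v)+Y .
\end{equation}
Scale so that $h=1$. Fix $\kappa$, let $B:=B(x_\kappa,2)$, and take $\phi\in C_c^\infty(B)$ with $\phi=1$ on $\kappa$ and $|\phi|+|\nabla\phi|\lesssim1$. Let $\mathbf w:=\phi\nabla_hv$, extended by zero outside $\Omega$.

Element-wise integration by parts shows that each of the distributions $\dv\mathbf w$ and $\partial_iw_j-\partial_jw_i$ is the sum of a volume density $F$ and a surface density $\psi$ on the mesh skeleton. Both are bounded and supported in $B$. Moreover, $|F|\lesssim|\nabla_hv|+|\Delta_hv|$, while $|\psi|\lesssim|\mathcal Jv|$ on interior faces and $|\psi|\lesssim|\nabla_hv|$ on $\partial\Omega$. Since $\mathbf w$ has compact support,
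\[
w_j=\Phi*\Delta w_j=\partial_j\Phi*\dv\mathbf w+\sum_i\partial_i\Phi*(\partial_iw_j-\partial_jw_i).
\]
We evaluate this on $\Sigma_t:=x_\kappa+t(\partial\kappa-x_\kappa)$, $1/2\le t<1$. These surfaces lie inside $\kappa$, where all the potentials are continuous.

The volume terms satisfy $\|\nabla\Phi*F\|_{\Sigma_t}\lesssim\|\nabla\Phi*F\|_{H^1(B)}\lesssim\|F\|_B$. For the surface terms, note that $B$ meets boundedly many elements, so the skeleton in $B$ is covered by boundedly many uniformly Lipschitz graphs. We split $\psi$ among them and apply Theorem~\ref{thm:CMM}, with $\varsigma$ the surface measure of $\Sigma_t$. This bounds the surface terms in $L^2(\Sigma_t)$ by the $L^2$-norm of $\psi$, uniformly in $t$. Since $\mathbf w=\nabla v_\kappa$ in $\kappa$, letting $t\to1$ bounds $\|\nabla v_\kappa\|_{\partial\kappa}$ by the norms of the densities. The balls $B$ have bounded overlap, so summation gives \eqref{eq:X}.

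It remains to bound $Y$, in the original scale. As $\Omega$ is Lipschitz, there is a smooth field $\mathbf b$ with $\mathbf b\cdot\n\ge1$ a.e.\ on $\partial\Omega$ \cite[Lemma 1.5.1.9]{Gr}. Let $Q(\xi,\n):=(\mathbf b\cdot\n)|\xi|^2-2(\mathbf b\cdot\xi)(\n\cdot\xi)$. The divergence theorem gives Rellich's identity
\[
\int_{\partial\kappa}Q(\nabla v_\kappa,\n_\kappa)=\int_\kappa\bigl(\dv\mathbf b\,|\nabla v|^2-2\nabla v\cdot(\nabla\mathbf b)\nabla v-2(\mathbf b\cdot\nabla v)\Delta v\bigr).
\]
We sum over $\kappa$. On an interior face the two integrands add up to $\mathcal O\bigl(|\mathcal Jv|(|\nabla v_\kappa|+|\nabla v_{\kappa'}|)\bigr)$. On $\partial\Omega$ the integrand is $-(\mathbf b\cdot\n)|\nabla_hv|^2+\mathcal O(|\mathcal Jv||\nabla_hv|)$. Multiplying by $h\lesssim1$, we find
\[
Y\lesssim\|\nabla_hv\|^2+\St(v,v)+\St(v,v)^{1/2}X(v)^{1/2}.
\]
We insert this into \eqref{eq:X} and use Young's inequality.
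\end{proof}

For the EQ method we must restrict a normal flux to a single interface. The next two lemmas adapt the face lemmas of iterative substructuring \cite{TW} to this purpose.

\begin{lemma}\label{lem:cut}
Let $h=1$, let Assumption~\ref{ass:rim} hold, and let $\Gamma\subset\partial\kappa$ be an interface. Let $2<\nu\le6$, $\nu':=\nu/(\nu-1)$ and $\epsilon:=\frac12-\frac1\nu$. There are functions $\chi$ and $\chi_\delta$, $0<\delta\le\frac12$, with $\|\chi_\delta\|_{H^1(\kappa)}\lesssim|\log\delta|^{1/2}$ and, for all $w\in H^1(\R^d)$,
\[
\|\chi_\delta w\|_{H^1(\kappa)}\lesssim|\log\delta|\,\|w\|_{H^1(\R^d)},\qquad
\|(\chi-\chi_\delta)w\|_{W^{1,\nu'}(\kappa)}\lesssim\delta^\epsilon\|w\|_{H^1(\R^d)} .
\]
The trace of $\chi w$ equals $w$ on $\Gamma$ and zero on $\partial\kappa\setminus\Gamma$.
\end{lemma}

\begin{proof}
If $\Gamma=\partial\kappa$, take $\chi=\chi_\delta=1$. Otherwise let $d_1:=\dist(\cdot,\Gamma)$, $d_2:=\dist(\cdot,\partial\kappa\setminus\Gamma)$, $r:=d_1+d_2$, and
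\[
\chi:=d_2/r,\qquad\chi_\delta:=d_2/\max\{r,\delta\},\qquad W_\delta:=\max\{r,\delta\}^{-2}.
\]
Both cut-offs take values in $[0,1]$, with $|\nabla\chi|\lesssim1/r$ and $|\nabla\chi_\delta|^2\lesssim W_\delta$.

Any two points of $\partial\kappa$ are joined in $\partial\kappa$ by a path of length comparable to their distance, and a path from $\Gamma$ to its complement meets $\partial\Gamma$. Thus $\dist(\cdot,\partial\Gamma)\lesssim r$. By Assumption~\ref{ass:rim}, $|\{r<t\}\cap B(x,R)|\lesssim t^2R^{d-2}$ for $t\le R$, and this is trivial for $t>R$. Summing over dyadic $t$ gives
\begin{equation}\label{eq:W}
\int_{B(x,R)}W_\delta\lesssim|\log\delta|\,R^{d-2}\qquad\forall\,x\in\R^d,\ R\le1 .
\end{equation}
This proves the bound on $\|\chi_\delta\|_{H^1(\kappa)}$.

Choose $J$ with $2^{-J}$ comparable to $\delta$. Splitting the Fourier transform into dyadic shells, write $w=\sum_{k=0}^Jw_k+w_*$, where $\hat w_k$ is supported in $|\xi|\le2^k$ and
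\[
\sum_{k=0}^J4^k\|w_k\|_{\R^d}^2+\delta^{-2}\|w_*\|_{\R^d}^2\lesssim\|w\|^2_{H^1(\R^d)}.
\]
We have $w_k=\varphi_k*w_k$, where $\varphi_k=2^{kd}\varphi(2^k\cdot)$ for a fixed even Schwartz function $\varphi$. Hence $w_k^2\lesssim|\varphi_k|*w_k^2$. By \eqref{eq:W} with $R=2^{-k}$ and the decay of $\varphi$, we also have $|\varphi_k|*W_\delta\lesssim4^k|\log\delta|$. Therefore $\int W_\delta w_k^2\lesssim4^k|\log\delta|\,\|w_k\|_{\R^d}^2$. Using $W_\delta\le\delta^{-2}$ for $w_*$, and the Cauchy--Schwarz inequality for the $J+2$ terms, we obtain
\begin{equation}\label{eq:hardy}
\int_{\R^d}W_\delta w^2\lesssim|\log\delta|^2\|w\|^2_{H^1(\R^d)} .
\end{equation}
This proves the bound on $\chi_\delta w$.

The function $(\chi-\chi_\delta)w$ vanishes where $r\ge\delta$. Elsewhere it and its gradient are $\mathcal O(|\nabla w|+|w|/r)$. Consider the shell $\kappa\cap\{t/2\le r<t\}$, whose measure is $\lesssim t^2$. By H\"older's inequality and \eqref{eq:hardy} with $\delta=t$, the $L^{\nu'}$-norm of $|\nabla w|+|w|/r$ on the shell is $\lesssim t^{2\epsilon}|\log t|\,\|w\|_{H^1(\R^d)}$. Summing over $t=\delta,\delta/2,\dots$ gives the last bound. Letting $\delta\to0$ identifies the trace of $\chi w$.
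\end{proof}

Let $\bt\in[L^\nu(\kappa)]^d$ with $\dv\bt\in L^2(\kappa)$. For $z\in W^{1,\nu'}(\kappa)\subset L^2(\kappa)$, the integral $\int_\kappa(\bt\cdot\nabla z+z\dv\bt)$ depends only on the trace of $z$. As in \cite{EG}, we define $\langle\bt\cdot\n_\kappa,w\rangle_\Gamma$ as its value at $z=\chi w$. This pairing has the following properties.
\begin{itemize}
\item It depends only on $w|_\Gamma$, and it is the surface integral if $\bt$ is a polynomial.
\item Its sum over $\Gamma\subset\partial\kappa$ is $\int_\kappa(\bt\cdot\nabla w+w\dv\bt)$.
\item If $\bt\in[L^\nu(\Omega)]^d$ and $\dv\bt\in L^2(\Omega)$, the pairings from the two sides of an interior interface cancel. Indeed, the two functions $\chi w$ glue to an element of $W_0^{1,\nu'}(\Omega)$.
\end{itemize}

\begin{lemma}\label{lem:flux}
In the setting of Lemma~\ref{lem:cut}, let $\dv\bt$ be orthogonal to $\PP_{p-2}$ in $L^2(\kappa)$. Then
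\begin{multline*}
|\langle\bt\cdot\n_\kappa,w\rangle_\Gamma|\lesssim\Bigl[|\log\delta|\bigl(\|\bt\|_\kappa+p^{-1}\|\dv\bt\|_\kappa\bigr)\\
+\delta^\epsilon\bigl(\|\bt\|_{L^\nu(\kappa)}+\|\dv\bt\|_\kappa\bigr)\Bigr]\|w\|_{H^1(\R^d)} .
\end{multline*}
Moreover, $|\langle\bt\cdot\n_\kappa,1\rangle_\Gamma|$ is bounded by a constant times the bracket, with $|\log\delta|^{1/2}$ in place of $|\log\delta|$.
\end{lemma}

\begin{proof}
Split $\chi w=\chi_\delta w+(\chi-\chi_\delta)w$ and apply Lemma~\ref{lem:cut}. In the term $\int_\kappa\chi_\delta w\dv\bt$, first subtract $\Pi_{p-2}(\chi_\delta w)$ and use \eqref{eq:hp}. For the last claim take a fixed bump function $w$ equal to one on $\kappa$.
\end{proof}

\begin{lemma}\label{lem:EQ}
Let Assumption~\ref{ass:rim} hold. For all $v\in H^1(\Th)$ and $\kappa\in\Th$,
\begin{align}
\AEQ(v,v)&\ge\tfrac12\|v\|_{h,\rho}^2,\label{eq:coerEQ}\\
\AEQ(v_\kappa,v_\kappa)&\lesssim\rho_\kappa\bigl(\ell_p^2\|\nabla v\|_\kappa^2+\ell_ph^{-2}\|\bar v\|_\kappa^2\bigr).\label{eq:locEQ}
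\end{align}
\end{lemma}

\begin{proof}
For $\Gamma\subset\partial\kappa$, Young's inequality and $\rho_\Gamma\le2\rho_\kappa$ give
\[
2\rho_\Gamma\|\nabla v\|_\kappa\|\RG v\|_\kappa\le\frac{\rho_\kappa}{2N_{\mathbb S}}\|\nabla v\|_\kappa^2+4N_{\mathbb S}\rho_\Gamma\|\RG v\|_\kappa^2 .
\]
Summing over $\Gamma$ and $\kappa$ yields \eqref{eq:coerEQ}.

For \eqref{eq:locEQ}, scale to $h=1$ and let $\bt\in\mathbf Z_h$. Apply Lemma~\ref{lem:flux} on each element adjacent to $\Gamma$, with $\nu=4$ and $\delta=(2p)^{-4d}$. By \eqref{eq:nik}, the term with $\delta^\epsilon$ is $\lesssim\|\bt\|$. We use the lemma once with an extension of $(v-\bar v)|_\kappa$, whose $H^1$-norm is $\lesssim\|\nabla v\|_\kappa$, and once with the constant $\bar v|_\kappa$. This gives
\[
\Bigl|\int_\Gamma\jump{v_\kappa}\cdot\avg\bt\Bigr|\lesssim\bigl(\ell_p\|\nabla v\|_\kappa+\ell_p^{1/2}\|\bar v\|_\kappa\bigr)\|\bt\| .
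\]
Choosing $\bt=\RG v_\kappa$ bounds $\|\RG v_\kappa\|$. The other terms of $\AEQ(v_\kappa,v_\kappa)$ are controlled by the Cauchy--Schwarz, trace and Poincar\'e inequalities and $\rho_\Gamma\le2\rho_\kappa$.
\end{proof}

We finish with the coarse approximation. The trace and Poincar\'e inequalities, applied to $v-\bar v$, give
\begin{equation}\label{eq:mean}
\|\bar v\|_{h,\rho}\lesssim\|v\|_{h,\rho}.
\end{equation}

\begin{lemma}\label{lem:coarse}
Under Assumption~\ref{ass:coarse}, for every $v\in V_h$ there is a function $v_0$, constant on each $\Dj$, with $\|\sqrt\rho\,(\bar v-v_0)\|^2\lesssim\Theta H^2\|v\|_{h,\rho}^2$.
\end{lemma}

\begin{proof}
We use Cheeger's argument. Let $v_0|_{\Dj}$ be a median of $\bar v$ on $\Dj$, and put $g:=\bar v-v_0$. For $t>0$, the sets $\{g_\pm^2>t\}$ fill at most half of $\Dj$. Applying Assumption~\ref{ass:coarse} to them and integrating in $t$, we get
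\begin{align*}
\|g\|_{\Dj}^2&\lesssim H\sum|\Gamma|\,|g_\kappa-g_{\kappa'}|\,(|g_\kappa|+|g_{\kappa'}|)\\
&\lesssim H\Bigl(\sum h^{-1}\|\jump{\bar v}\|_\Gamma^2\Bigr)^{1/2}\|g\|_{\Dj}.
\end{align*}
Here the sums run over the interfaces between elements $\kappa,\kappa'\subset\Dj$, and we used $h|\partial\kappa|\lesssim|\kappa|$. On these interfaces $\rho_\Gamma\ge\min_{\Dj}\rho$. Summing over $j$ and using \eqref{eq:mean} completes the proof.
\end{proof}

\section{Condition number estimates}\label{sec:cond}

\begin{lemma}\label{lem:abs}
Let $\A$ be compact and $C_\sharp\ge1$. Suppose that for every $v\in V_h$ there is a $v_0\in V_0$ with $\tn{v-v_0}_\A\le C_\sharp\|v\|_\A$. Then $K(P_{ad})\lesssim C_\sharp^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:colour}, $\|v_0\|_\A\lesssim C_\sharp\|v\|_\A$. Thus the squared norms of the components of $v=v_0+\sum_\kappa(v-v_0)_\kappa$ add up to at most $CC_\sharp^2\|v\|_\A^2$. This gives $\lambda_{\min}(P_{ad})\gtrsim C_\sharp^{-2}$, while \eqref{eq:colour} gives $\lambda_{\max}(P_{ad})\le N_{\mathbb S}+2$; see \cite[Section 2.3]{TW}.
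\end{proof}

The natural norm of the LS method is
\[
\|v\|_\star^2:=\|v\|_{h,1}^2+X(v)+h^2\|\Delta_hv\|^2 .
\]

\begin{theorem}\label{thm:LS}
Let $\rho=1$, let Assumptions~\ref{ass:star} and~\ref{ass:coarse} hold, and fix $C_\sigma\ge1+2C_R$. Then $\ALS$ is continuous and coercive on $(V_h,\|\cdot\|_\star)$, uniformly in $h$ and $p$, and
\[
K(P_{ad})\lesssim\frac{H^2}{h^2}.
\]
\end{theorem}

\begin{proof}
Continuity follows from the Cauchy--Schwarz inequality. Write $\St=\St(v,v)$. By Theorem~\ref{thm:skel}, the two flux terms of $\ALS(v,v)$ are together bounded by
\[
2X(v)^{1/2}\St^{1/2}\le\frac{X(v)}{2C_R}+2C_R\St\le\tfrac12\|\nabla_hv\|^2+\bigl(\tfrac12+2C_R\bigr)\St .
\]
Hence $\ALS(v,v)\ge\frac12(\|\nabla_hv\|^2+\St)\gtrsim\|v\|_\star^2$, where the last step uses Theorem~\ref{thm:skel} again.

Let $v_0$ be given by Lemma~\ref{lem:coarse}. It is constant on each element, so it contributes to no derivative. By continuity and the trace and Poincar\'e inequalities,
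\begin{align*}
\tn{v-v_0}_{\ALS}^2&\lesssim\|\nabla_hv\|^2+X(v)+h^2\|\Delta_hv\|^2+h^{-2}\|\bar v-v_0\|^2\\
&\lesssim\frac{H^2}{h^2}\|v\|_\star^2\lesssim\frac{H^2}{h^2}\ALS(v,v).
\end{align*}
Lemma~\ref{lem:abs} now applies.
\end{proof}

\begin{theorem}\label{thm:EQ}
Let Assumptions~\ref{ass:star}, \ref{ass:rim} and~\ref{ass:coarse} hold. For the EQ method,
\[
K(P_{ad})\lesssim\ell_p^2+\ell_p\,\Theta\,\frac{H^2}{h^2}.
\]
\end{theorem}

\begin{proof}
With $v_0$ from Lemma~\ref{lem:coarse}, the bound \eqref{eq:locEQ} gives
\begin{align*}
\tn{v-v_0}_{\AEQ}^2&\lesssim\ell_p^2\|\sqrt\rho\,\nabla_hv\|^2+\ell_ph^{-2}\|\sqrt\rho\,(\bar v-v_0)\|^2\\
&\lesssim\Bigl(\ell_p^2+\ell_p\Theta\frac{H^2}{h^2}\Bigr)\|v\|_{h,\rho}^2 .
\end{align*}
We conclude by \eqref{eq:coerEQ} and Lemma~\ref{lem:abs}.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:LS} does not use that the local spaces consist of polynomials. It holds, with the same constants, for any finite-dimensional subspaces of $C^2(\overline\kappa)$ that contain the constants. In particular, the degree may vary arbitrarily from element to element.
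\end{remark}

\section{Error estimates}\label{sec:err}

We now show how much accuracy the two methods retain. Throughout, $s:=\min\{p+1,k\}$.

\begin{theorem}\label{thm:errLS}
Let $\rho=1$ and $C_\sigma\ge1+2C_R$, and let Assumption~\ref{ass:star} hold. If $u\in H^k(\Omega)$ with $k>3/2$, then the solution of \eqref{eq:LS} satisfies
\[
\|u-u_h\|_\star\lesssim\inf_{v\in V_h}\|u-v\|_\star .
\]
For $k\ge2$ the right-hand side is $\lesssim h^{s-1}p^{2-k}\|u\|_{H^k(\Omega)}$.
\end{theorem}

\begin{proof}
We have $\jump u=0$, $\mathcal Ju=0$ and $\Delta u=-f$. Integration by parts therefore shows that $u$ satisfies \eqref{eq:LS}. The form is continuous in $\|\cdot\|_\star$ on the span of $V_h$ and $u$, and coercive on $V_h$, so C\'ea's argument applies. The rate follows from \eqref{eq:hp} with $l=2$, the trace inequality, the Bramble--Hilbert lemma and scaling.
\end{proof}

\begin{theorem}\label{thm:errEQ}
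Let Assumptions~\ref{ass:star} and~\ref{ass:rim} hold, and let $u|_\kappa\in H^k(\kappa)$ for all $\kappa$ and some real $k>1$. Put
\[
\mu:=\min\Bigl\{\max_\Gamma\frac{h^{d-1}}{|\Gamma|},\ \frac{\max\rho}{\min\rho}\Bigr\},\qquad
\mathcal E_\kappa:=\frac{h^{s-1}}{p^{k-1}}\|u\|_{H^k(\kappa)}+\frac{h}{p\,\rho_\kappa}\|f-\Pi_{p-2}f\|_\kappa .
\]
Then the solution of \eqref{eq:EQ} satisfies
\[
\|u-u_h\|_{h,\rho}\lesssim\mu^{1/2}\ell_p\,\mathcal E,\qquad\mathcal E^2:=\sum_\kappa\rho_\kappa\mathcal E_\kappa^2 .
\]
\end{theorem}

\begin{proof}
Choose $\nu\in(2,6]$ such that $H^{k-1}(\kappa)\subset L^\nu(\kappa)$. Let $\Pi_Z$ be the $L^2$-projection onto $\mathbf Z_h$, and put $\mathbf G:=\Pi_Z\nabla u+\mathbf g$ and $\bt:=\nabla u-\mathbf G$.

\textbf{Step 1.} [Consistency error] Let $v\in V_h$. Since $\jump u=0$,
\[
\AEQ(u,v)-F_h(v)=(\rho\nabla u,\nabla_hv)-(f,v)-\sum_\Gamma\rho_\Gamma\int_\Gamma\avg{\mathbf G}\cdot\jump v .
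\]
The first two terms equal $\sum_\kappa\sum_{\Gamma\subset\partial\kappa}\langle\rho\nabla u\cdot\n_\kappa,v_\kappa\rangle_\Gamma$. The one-sided pairings of $\rho\nabla u$ with a common function cancel. Hence an interior interface contributes $\rho_\kappa\langle\nabla u\cdot\n_\kappa,\jump v\cdot\n_\kappa\rangle_\Gamma$, where $\kappa$ is either of its two elements. We average these two expressions with the weights $\rho_\Gamma/(2\rho_\kappa)$, whose sum is one. The result is
\begin{equation}\label{eq:cons}
|\AEQ(u,v)-F_h(v)|\le\sum_\kappa\sum_{\Gamma\subset\partial\kappa}\rho_\Gamma\bigl|\langle\bt\cdot\n_\kappa,\jump v\cdot\n_\kappa\rangle_\Gamma\bigr| .
\end{equation}

\textbf{Step 2.} [Flux error] Scale $\kappa$ to $h=1$. On $\kappa$ we have $\dv\bt=\Delta u-\Pi_{p-2}\Delta u$; put $o:=\|\dv\bt\|_\kappa$. Since $\mathbf g\perp\mathbf Z_h$, the field $\mathbf G$ is the closest one to $\nabla u$ among the fields of $[\PP_{p-1}]^d$ with divergence $\Pi_{p-2}\Delta u$. We remove this constraint as in \cite{EGSV}. Let $\pi$ be the approximant of $u$ in \eqref{eq:hp}. The polynomial $e:=\Pi_{p-2}\Delta u-\Delta\pi=\Delta(u-\pi)-\dv\bt$ satisfies $\|e\|_{H^{-1}(\kappa)}\lesssim\|\nabla(u-\pi)\|_\kappa+o/p$. With $\mathbf c$ from Theorem~\ref{thm:CM}, the field $\nabla\pi+\mathbf c$ is admissible. Using \eqref{eq:nik} for $\mathbf G$ in the second bound, we obtain
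\[
\|\bt\|_\kappa\lesssim p^{1-k}\|u\|_{H^k(\kappa)}+o/p,\qquad\|\bt\|_{L^\nu(\kappa)}\lesssim p^d\bigl(\|u\|_{H^k(\kappa)}+o\bigr).
\]
Lemma~\ref{lem:flux} with $\delta^\epsilon=(2p)^{-d-k}$ now gives
\[
|\langle\bt\cdot\n_\kappa,w\rangle_\Gamma|\lesssim\ell_p\bigl(p^{1-k}\|u\|_{H^k(\kappa)}+o/p\bigr)\|w\|_{H^1(\R^d)} .
\]
The field $\bt$ does not change when an element of $\PP_p$ is subtracted from $u$, so the Bramble--Hilbert lemma applies. Let $U_\Gamma$ be the union of the elements adjacent to $\Gamma$. Extending $v-\bar v$ from each of them, we see that $\jump v\cdot\n_\kappa$ is the trace of a function $w$ with $\|w\|_{H^1(\R^d)}\lesssim\|\nabla_hv\|_{U_\Gamma}+j_\Gamma$, where $j_\Gamma$ is the constant value of $|\jump{\bar v}|$ on $\Gamma$. In the original scale,
\begin{equation}\label{eq:fluxerr}
\bigl|\langle\bt\cdot\n_\kappa,\jump v\cdot\n_\kappa\rangle_\Gamma\bigr|\lesssim\ell_p\,\mathcal E_\kappa\bigl(\|\nabla_hv\|_{U_\Gamma}+h^{d/2-1}j_\Gamma\bigr).
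\end{equation}

\textbf{Step 3.} [Jumps of the means] We claim that $\sum_\Gamma\rho_\Gamma h^{d-2}j_\Gamma^2\lesssim\mu\|v\|_{h,\rho}^2$. For the first entry in the definition of $\mu$, this follows from \eqref{eq:mean}. For the second, extend $\bar v$ by zero and let $\Gamma\subset\partial\kappa$. The ball $B:=B(x_\kappa,3h)$ contains $U_\Gamma$. If $\Gamma\subset\partial\Omega$, it also contains an exterior set of measure $\gtrsim h^d$. The Poincar\'e inequality in $BV(B)$ then gives $h^dj_\Gamma\lesssim h\sum_{\Gamma'\cap B\ne\emptyset}|\Gamma'|j_{\Gamma'}$. Since $|\Gamma'|\lesssim h^{d-1}$, squaring and summing yields $\sum_\Gamma h^{d-2}j_\Gamma^2\lesssim\|\bar v\|^2_{h,1}$. The claim follows from \eqref{eq:mean}.

\textbf{Step 4.} [Conclusion] By \eqref{eq:cons}, \eqref{eq:fluxerr}, Step 3 and \eqref{eq:coerEQ},
\[
|\AEQ(u-u_h,v)|\lesssim\mu^{1/2}\ell_p\,\mathcal E\,\|v\|_{\AEQ}\qquad\forall\,v\in V_h .
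\]
Let $\pi\in V_h$ be the element-wise best approximation of $u$ in the $H^1$-seminorm, normalized by $\bar\pi=\bar u$. By \eqref{eq:coerEQ}, $\AEQ$ is an inner product on $H^1(\Th)$, so \eqref{eq:colour} holds there too. With \eqref{eq:locEQ} we get $\|u-\pi\|_{\AEQ}\lesssim\ell_p\mathcal E$. Taking $v=\pi-u_h$, and using the triangle inequality, $\mu\gtrsim1$ and \eqref{eq:coerEQ}, completes the proof.
\end{proof}

\section{A lower bound for compact schemes}\label{sec:lower}

We finally show that the stronger norm of the LS method and the logarithms of the EQ method cannot both be avoided. The obstruction sits at the vertices. A multi-valued harmonic function, such as the polar angle, looks like an exact solution to every element together with its face neighbours, and yet it does not close up around the vertex.

Let $\Omega=(0,n)^2$ be divided into unit squares; in two dimensions the choice $h=1$ is only a normalization. All constants in this section and in the Appendix are absolute.

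\begin{theorem}\label{thm:lower}
Let $\A$ be a compact symmetric positive definite form on $V_h$ with the following properties.
\begin{enumerate}
\item[(i)] (Patch test) $\A(z,w)=0$ for every harmonic polynomial $z\in\PP_p$ and every $w\in V_\kappa$ with $\overline\kappa\subset\Omega$.
\item[(ii)] $\|w\|_{H^1(\kappa)}^2\le\A(w,w)\le\Lambda\|w\|_{H^1(\kappa)}^2$ for all $w\in V_\kappa$ and $\kappa\in\Th$.
\end{enumerate}
Then, for every subspace $V_0\subset V_h$ with $\dim V_0<\lfloor(n-1)/3\rfloor^2$,
\[
K(P_{ad})\gtrsim\Bigl(\frac{\ell_p}{\log(2\Lambda\ell_p)}\Bigr)^2 .
\]
\end{theorem}

Let $S:=\{\zeta\in\mathbb C:0<|\zeta|<3,\ |\arg\zeta|<3\pi/4\}$, and let $\beta$ be its exponent in Theorem~\ref{thm:Dz}. Put
\[
T:=\tfrac\beta{60}\log p,\qquad m:=\log(2\Lambda\ell_p).
\]
Since $K(P_{ad})\ge1$, we may assume that $m\le c_0T$ for a small absolute constant $c_0$. Then $T$, and hence $m$, is as large as we wish, and $\Lambda T\le e^m$. Set $R:=T/(6m)\ge\pi$ and $\omega:=2e/R\le1$. For $t\in\mathbb C$ and $\zeta\notin(-\infty,0]$ define
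\[
G_t(\zeta):=\zeta^{i\omega}\exp\bigl(-m(\log\zeta+6T+t)^2/T^2\bigr).
\]
Let $Q_t$ be the $H^1(S)$-orthogonal projection of $G_t$ onto the complex polynomials in $\zeta$ of degree at most $p$. Both are entire functions of $t$ with values in $H^1(S)$.

\begin{lemma}\label{lem:G}
For $|t|\le T$,
\[
\|G_t\|_{H^1(S)}\lesssim T^{1/2}e^{2m},\qquad
\|G_t\|_{H^1(S\cap\{|\zeta|>1\})}+\|G_t-Q_t\|_{H^1(S)}\lesssim e^{-9m}.
\]
Moreover, the $H^1$-norm of $G_0$ on $\{|\zeta|<1,\ |\arg\zeta|<\pi/4\}$ is $\gtrsim T^{-1/2}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Extend $\A$ to a Hermitian form, linear in its first argument. Consider a vertex whose four elements do not touch $\partial\Omega$, and let $W$ be the space of complex discrete functions supported on them. Put
\[
\lambda:=\min_{0\ne w\in W}\|w\|_\A^2/\tn w_\A^2\le1 .
\]
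We first show that $\lambda\lesssim\omega^2$. As $\omega\ge1/T$, we may assume that $\lambda\ge T^{-2}$.

\textbf{Step 1.} [A slowly varying family] Place the vertex at the origin of the complex $z$-plane. For $j\in\mathbb Z/4\mathbb Z$ let $\kappa_j:=i^j(0,1)^2$ and $\zeta_j:=e^{-i\pi/4}i^{-j}z$. Define $g(t)\in W$ by $g(t)|_{\kappa_j}:=Q_t(\zeta_j)$. By (ii) and Lemma~\ref{lem:G}, we have $\|g(t)\|_\A\lesssim(\Lambda T)^{1/2}e^{2m}$ for $|t|\le T$, and $\|g(0)\|_\A\gtrsim(\lambda/T)^{1/2}\ge T^{-3/2}$. Since $m$ is large,
\[
\|g(t)\|_\A\le e^{3m}\quad\text{for }|t|\le T,\qquad\|g(0)\|_\A\ge e^{-2m}.
\]
Starting at $t=0$, move to a point within distance $R$ at which $\|g\|_\A$ is more than $e$ times larger, and repeat while this is possible. Since $(5m+1)R\le T$, the process stops after fewer than $5m$ moves. It ends at a point $t_*$ with $|t_*|+R\le T$ and
\[
M:=\|g(t_*)\|_\A\ge e^{-2m},\qquad\|g(t)\|_\A\le eM\quad\text{for }|t-t_*|\le R .
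\]

Let $v(t):=e^{i\omega t}g(t_*+t)$, and write $v,v'$ for $v(0),v'(0)$. Cauchy's estimate gives $\|g'(t_*)\|_\A\le eM/R=\omega M/2$. Since $v'=i\omega v+g'(t_*)$, it follows that
\begin{equation}\label{eq:Im}
|\operatorname{Im}\A(v,v')|\ge\tfrac12\omega M^2 .
\end{equation}
Also $\|v(t)\|_\A\lesssim M$ for $|t|\le R$, because $\omega R=2e$. By Cauchy's estimates and the definition of $\lambda$,
\begin{equation}\label{eq:der}
\tn{v'}_\A\lesssim\lambda^{-1/2}\omega M,\qquad\tn{v''(t)}_\A\lesssim\lambda^{-1/2}\omega^2M\quad\text{for }|t|\le\pi/2 .
\end{equation}

\textbf{Step 2.} [The patch test] Write $v_j(t)$ for the part of $v(t)$ on $\kappa_j$. The map $z\mapsto\zeta_j$ sends $\kappa_j$ and its four neighbours into $S$. Two of the neighbours lie in $\{|\zeta_j|>1\}$. On the other two, $\kappa_{j\pm1}$, we have $\log\zeta_j=\log\zeta_{j\pm1}\pm i\pi/2$, and hence
\[
G_{t_*}(\zeta_j)=e^{\mp\omega\pi/2}G_{t_*\pm i\pi/2}(\zeta_{j\pm1}).
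\]
Thus, by Lemma~\ref{lem:G}, the harmonic polynomial $Q_{t_*}(\zeta_j)$ differs from $v_j+v_{j+1}(i\pi/2)+v_{j-1}(-i\pi/2)$ by $\mathcal O(e^{-9m})$ in $H^1$ on each of these five elements. Note that $\Lambda^{1/2}e^{-9m}\le e^{-8m}\le\omega^2M$. Compactness, (i) and (ii) therefore give
\[
\bigl|\A\bigl(v_j+v_{j+1}(i\pi/2)+v_{j-1}(-i\pi/2),\,v_j'\bigr)\bigr|\lesssim\omega^2M\|v_j'\|_\A .
\]
We expand $v_{j\pm1}(\pm i\pi/2)$ to first order, use \eqref{eq:der}, and sum over $j$. Since $\A(v_{j+2},v_j')=0$, we obtain
\[
\Bigl|\A(v,v')+\frac{i\pi}2\sum_j\bigl(\A(v'_{j+1},v'_j)-\A(v'_j,v'_{j+1})\bigr)\Bigr|\lesssim\lambda^{-1}\omega^3M^2 .
\]
The second term on the left is real, because $\A$ is Hermitian. Taking imaginary parts and comparing with \eqref{eq:Im} yields $\lambda\lesssim\omega^2$.

\textbf{Step 3.} [The coarse space] Apply this at the vertices $(3a-1,3b-1)$, $1\le a,b\le\lfloor(n-1)/3\rfloor$. Their patches are separated by a layer of elements, so the minimizers, which can be taken real, are mutually orthogonal for both $\|\cdot\|_\A$ and $\tn\cdot_\A$. The eigenvalues of $\sum_\kappa P_\kappa$ are those of the Rayleigh quotient $\|w\|_\A^2/\tn w_\A^2$. By the min--max principle, more than $\dim V_0$ of them are $\lesssim\omega^2$. The span of the corresponding eigenvectors contains a $w\ne0$ with $P_0w=0$. Hence $\lambda_{\min}(P_{ad})\lesssim\omega^2\lesssim(m/\ell_p)^2$, whereas $\lambda_{\max}(P_{ad})\ge1$.
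\end{proof}

\begin{remark}\label{rem:sharp}
Both methods of Section~\ref{sec:dg} pass the patch test, and after multiplication by a constant they satisfy (ii). Take $n\ge16$ divisible by four, and let $V_0$ be the piecewise constants on $4\times4$ blocks. For the EQ method, $\Lambda\lesssim\ell_p^2$ by Lemma~\ref{lem:EQ}, so that
\[
\frac{\ell_p^2}{\log^2(2\ell_p)}\lesssim K(P_{ad})\lesssim\ell_p^2 .
\]
The same lower bound holds for every scheme covered by Theorem~\ref{thm:lower} whose $\Lambda$ is at most a fixed power of $\ell_p$, with a constant depending on that power. Conversely, if $K(P_{ad})$ is bounded, as for the LS method, then $\Lambda$ grows at least like a positive power of $p$.

For SIPDG with $p\ge2$, the bilinear hat function of a vertex has $\|w\|_\A^2\lesssim1$ and $\tn w_\A^2\gtrsim p^2$. Step 3 then gives $K(P_{ad})\gtrsim p^2$ for every coarse space allowed in Theorem~\ref{thm:lower}. With such coarse spaces, a change of discretization is therefore necessary.
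\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:G}}\label{app}

Let $|t|\le T$, $y:=\log\zeta+6T+t$ and $x:=\operatorname{Re}y$. Primes now denote derivatives in $\zeta$. We have $|\operatorname{Im}y|\le T+\pi\le\sqrt2\,T$ and $\zeta G_t'=(i\omega-2my/T^2)G_t$. Since $\omega\le1$ and $m\le T$, it follows that, on the whole slit plane,
\begin{equation}\label{eq:gauss}
|G_t|+|\zeta G_t'|+|\zeta^2G_t''|\lesssim\exp\bigl(2m-mx^2/(2T^2)\bigr).
\end{equation}
Integration in polar coordinates gives $\|G_t\|_{H^1(S)}\lesssim T^{1/2}e^{2m}$.

Let $\delta:=e^{-12T}$. If $1\le|\zeta|\le3$ or $|\zeta|\le2\delta$, then $|x|\ge4.9\,T$, so that $x^2\ge24T^2$. By \eqref{eq:gauss}, the $H^1$-norm of $G_t$ on these two regions of the slit plane is $\lesssim T^{1/2}e^{-10m}\le e^{-9m}$.

Next let $\widetilde G:=G_t(\cdot+\delta^2)$. For $\zeta\in S$ and $a\ge0$ we have $|\zeta+a|\gtrsim|\zeta|+a$. On $S\cap\{|\zeta|\ge\delta\}$, \eqref{eq:gauss} therefore gives
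\[
|\widetilde G-G_t|+|\widetilde G'-G_t'|\lesssim e^{2m}\delta^2|\zeta|^{-2},
\]
and the $L^2$-norm of the right-hand side there is $\lesssim e^{2m}\delta\le e^{-9m}$. On $S\cap\{|\zeta|<\delta\}$, both functions have $H^1$-norm $\lesssim e^{-9m}$ by the previous paragraph. Thus $\|\widetilde G-G_t\|_{H^1(S)}\lesssim e^{-9m}$.

By \eqref{eq:gauss}, $\widetilde G'$ is Lipschitz on $\overline S$ with constant $\lesssim e^{2m}\delta^{-4}$. Since $p^{-\beta}=\delta^5$, Theorem~\ref{thm:Dz} provides a polynomial of degree at most $p-1$ within uniform distance $\mathcal O(e^{2m}\delta)$ of $\widetilde G'$. Integrating along rays from the origin gives a polynomial of degree at most $p$ within $\mathcal O(e^{-9m})$ of $\widetilde G$ in $H^1(S)$. This proves the bound on $G_t-Q_t$.

Finally, on every ray with $|\arg\zeta|<\pi/4$ we have $|G_0|\ge e^{-\pi/4}$ at $|\zeta|=e^{-6T}$, and $|G_0|\lesssim e^{-10m}$ at $|\zeta|=1$. The Cauchy--Schwarz inequality gives $\int_{e^{-6T}}^1|\partial_rG_0|^2r\,\mathrm dr\gtrsim1/T$. Integration over the angle completes the proof. \qed

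\begin{thebibliography}{99}\small

\bibitem{ABD} V.~V. Andrievskii, V.~I. Belyi and V.~K. Dzjadyk. \emph{Conformal Invariants in Constructive Theory of Functions of Complex Variable}. World Federation Publishers, 1995.

\bibitem{AH} P.~F. Antonietti and P. Houston. A class of domain decomposition preconditioners for $hp$-discontinuous Galerkin finite element methods. \emph{J. Sci. Comput.} 46, 2011.

\bibitem{AHPS} P.~F. Antonietti, P. Houston, G. Pennesi and E. S\"uli. An agglomeration-based massively parallel non-overlapping additive Schwarz preconditioner for high-order discontinuous Galerkin methods on polytopic grids. arXiv:1903.11357, 2019.

\bibitem{AHS} P.~F. Antonietti, P. Houston and I. Smears. A note on optimal spectral bounds for nonoverlapping domain decomposition preconditioners for $hp$-version discontinuous Galerkin methods. \emph{Int. J. Numer. Anal. Model.} 13, 2016.

\bibitem{ASVZ} P.~F. Antonietti, M. Sarti, M. Verani and L.~T. Zikatanov. A uniform additive Schwarz preconditioner for the $hp$-version of discontinuous Galerkin approximations of elliptic problems. arXiv:1412.0876, 2014.

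\bibitem{ABCM} D.~N. Arnold, F. Brezzi, B. Cockburn and L.~D. Marini. Unified analysis of discontinuous Galerkin methods for elliptic problems. \emph{SIAM J. Numer. Anal.} 39, 2002.

\bibitem{BPP} S. Bertoluzza, I. Perugia and D. Prada. A $p$-robust polygonal discontinuous Galerkin method with minus one stabilization. \emph{Math. Models Methods Appl. Sci.} 31, 2021.

\bibitem{BP} S. Bertoluzza and D. Prada. A polygonal discontinuous Galerkin method with minus one stabilization. arXiv:1805.04196, 2018.

\bibitem{BCMS} F. Brezzi, B. Cockburn, L.~D. Marini and E. S\"uli. Stabilization mechanisms in discontinuous Galerkin finite element methods. \emph{Comput. Methods Appl. Mech. Engrg.} 195, 2006.

\bibitem{BCCD} K. Brix, M. Campos Pinto, C. Canuto and W. Dahmen. Multilevel preconditioning of discontinuous-Galerkin spectral element methods, Part I: geometrically conforming meshes. arXiv:1301.6768, 2013.

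\bibitem{CDGH} A. Cangiani, Z. Dong, E.~H. Georgoulis and P. Houston. \emph{$hp$-Version Discontinuous Galerkin Methods on Polygonal and Polyhedral Meshes}. Springer, 2017.

\bibitem{CMM} R.~R. Coifman, A. McIntosh and Y. Meyer. L'int\'egrale de Cauchy d\'efinit un op\'erateur born\'e sur $L^2$ pour les courbes lipschitziennes. \emph{Ann. of Math.} 116, 1982.

\bibitem{CM} M. Costabel and A. McIntosh. On Bogovski\u\i\ and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains. \emph{Math. Z.} 265, 2010.

\bibitem{David} G. David. \emph{Wavelets and Singular Integrals on Curves and Surfaces}. Lecture Notes in Math. 1465, Springer, 1991.

\bibitem{DH} V. Dolej\v s\'\i\ and T. Hammerbauer. Hybrid Schwarz preconditioners for linear systems arising from $hp$-discontinuous Galerkin method. arXiv:2502.06405, 2025.

\bibitem{DK} M. Dryja and P. Krzy\.zanowski. A massively parallel nonoverlapping additive Schwarz method for discontinuous Galerkin discretization of elliptic problems. \emph{Numer. Math.} 132, 2016.

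\bibitem{DKU} P.~K. Dutt, N. Kishore Kumar and C.~S. Upadhyay. Nonconforming $h$-$p$ spectral element methods for elliptic problems. \emph{Proc. Indian Acad. Sci. Math. Sci.} 117, 2007.

\bibitem{EGSV} A. Ern, T. Gudi, I. Smears and M. Vohral\'\i k. Equivalence of local- and global-best approximations, a simple stable local commuting projector, and optimal $hp$ approximation estimates in $H(\mathrm{div})$. \emph{IMA J. Numer. Anal.} 42, 2022.

\bibitem{EG} A. Ern and J.-L. Guermond. Quasi-optimal nonconforming approximation of elliptic PDEs with contrasted coefficients and $H^{1+r}$, $r>0$, regularity. \emph{Found. Comput. Math.} 22, 2022.

\bibitem{FLS} M.~S. Fabien, S. Liu and M. Sarkis. A nonoverlapping spectral additive Schwarz method for interior penalty discontinuous Galerkin discretizations of anisotropic elliptic problems. arXiv:2609.30639, 2026.

\bibitem{FK} X. Feng and O.~A. Karakashian. Two-level additive Schwarz methods for a discontinuous Galerkin approximation of second order elliptic problems. \emph{SIAM J. Numer. Anal.} 39, 2001.

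\bibitem{Gr} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{LZ1} S. Li and W. Zheng. Stable triangle projections for variable-degree tetrahedral spaces and uniform IPDG preconditioning. arXiv:2606.08516, 2026.

\bibitem{LZ2} S. Li and W. Zheng. $hp$-Optimal DG approximation and robust Schwarz decompositions on one-irregular cubical meshes. arXiv:2606.27728, 2026.

\bibitem{TW} A. Toselli and O. Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.

\end{thebibliography}
\end{document}
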